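# On Solving the von Neumann Economic Growth Problem at Nearly the Cost of One Dense Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract:** The von Neumann economic growth problem asks for

$$\gamma^*:=\max\{\gamma\mid \exists\,y\ne0:\quad y\ge0,\quad (B-\gamma A)y\ge0\},$$

where $A$ and $B$ are nonnegative rational $m\times n$-matrices of total binary length $L$, and no column of $A$ is zero. Suppose that $\gamma^*\le2^t$ for an integer $t\ge2$. Ye's interior-point algorithm approximates $\gamma^*$ within $2^{-t}$ in $O((m+n)(L+\min(m,n)t))$ iterations. Bisection with a recent long-step linear programming method has the leading factor $t$ in place of $m+n$. We reduce this factor to $\log t$. Each of our iterations inverts one matrix of order $m+n$ and performs $O((m+n)^{2.2})$ expected further operations in real arithmetic. The algorithm is randomized, but its answer is always correct. A variant uses $(m+n)^{\omega+o(1)}(L+\min(m,n)t)\log t$ expected operations in total, where $\omega$ is the exponent of matrix multiplication. Within the same operation bound, it approximates the largest growth factor of every individual process.

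**Key words:** von Neumann's economic growth model, interior-point algorithms, parametric search, harmonic potential, matrix multiplication time

**AMS(MOS):** 68Q25, 90C32, 90C51, 91B62

## 1 Introduction

The subject of this paper is the von Neumann economic growth (NEG) problem

$$\gamma^*:=\max\{\gamma\mid \exists\,y\ne0:\quad y\ge0,\quad (B-\gamma A)y\ge0\},$$

with nonnegative rational $m\times n$-matrices $A=\{a_{ij}\}$ and $B=\{b_{ij}\}$ of total binary length $L$. Following Ye [18], we suppose that

(A1) every column of $A$ has a positive entry,

which makes $\gamma^*$ finite, and that

(A2) the accuracy parameter is an integer $t\ge2$ with $\gamma^*\le2^t$.

We write

$$N=m+n,\qquad d=\min(m,n),\qquad \Lambda=L+dt.$$

In the economic model, rows are goods and columns are processes. Running the processes at intensities $y$ consumes $Ay$ and produces $By$. Hence $\gamma^*$ is the largest factor by which some part of the economy can expand in every period. If the economy is reducible, different processes may sustain different factors,

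$$\gamma_j:=\sup\{\gamma\mid\exists\,y\ge0:\quad y_j>0,\quad(B-\gamma A)y\ge0\},\qquad j=1,\dots,n, \tag{1}$$

and $\gamma^*$ is the largest of them. See Gale [6] and Kemeny et al. [11] for background.

For fixed $\gamma$, testing whether $\gamma\le\gamma^*$ is a linear program. The problem can therefore be solved by *bisection*; see Hamburger et al. [7], and more recently Avin et al. [1] and Friedland [5]. Accuracy $2^{-t}$ takes $O(t)$ linear programs, each solved to $O(\Lambda)$ bits. Improving on the line of work begun by Cohen et al. [3], Jiang, Kyng and Zöcklein [10] solve such a program in $O(\Lambda)$ long steps, each dominated by one matrix inversion. Bisection then takes $O(t\Lambda)$ iterations and $N^{\omega+o(1)}t\Lambda$ operations.

Direct methods avoid the factor $t$ and pay in the dimension. Ye [18] follows the analytic centers of the $\gamma$-level sets and needs $O(N\Lambda)$ iterations, each a linear system of order $N$. Nesterov and Nemirovskii [15] and Nemirovski [14] treat general fractional problems, with iteration bounds that also contain a power of $N$. Cutting-plane methods such as [9] apply as well, at a cost that is cubic in the dimension.

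We show that neither factor is necessary. Theorem 10 gives the last row of the following table, under (A1) and (A2).

| Method | Iterations | Arithmetic operations |
|---|---|---|
| Analytic centers [18] | $O(N\Lambda)$ | $N^{\omega+1+o(1)}\Lambda$ |
| Bisection with [10] | $O(t\Lambda)$ | $N^{\omega+o(1)}\,t\Lambda$, expected |
| This paper | $O(\Lambda\log t)$ | $N^{\omega+o(1)}\Lambda\log t$, expected |

The two entries of the last row come from two settings of a step-length parameter. Apart from $\log t$, they are the bounds of [10] for a *single* feasibility test. The algorithm returns $\bar\gamma=2^{-t}\lfloor2^t\gamma^*\rfloor$ exactly, together with a feasible intensity vector, and it needs no irreducibility or interior assumption. Theorem 11 approximates all $n$ factors (1) within the same operation bound.

We count exact operations on real numbers, including comparisons, logarithms, exponentials and random sampling. We make no claim about bit complexity. Our iteration computes a full inverse, whereas that of [18] solves for one right-hand side; for dense matrices the known arithmetic bounds for the two tasks agree. Our iteration bound improves on [18] whenever $\log t=o(N)$. The operation bound is aimed at models with $m$ and $n$ of comparable size. For very unequal dimensions, or for $L$ so large that a strongly polynomial solver [19] is preferable, bisection with another solver may be faster.

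The idea is to let cheap, low-accuracy computations predict the outcomes of many bisection steps, and then to check the whole prediction with two accurate tests. We arrange that a wrong prediction makes as much progress as a right one. Progress is measured by a "harmonic potential" of the sorted primal-dual products.

Several ingredients have earlier sources. Shrinking an interval until one computation is valid on all of it is Megiddo's parametric search [12], and saving oracle calls by a weighting argument goes back to Cole [4]. The recursion on half the precision has the shape of the fast Euclidean algorithm [16]. That a long interior-point step costs one inversion and nearly quadratic further work is the discovery of [10]; we derive the form we need from Carmon et al. [2]. Our contribution is the potential, the prediction rule and the resulting complexity bounds.

## 2 Harmonic Potential of an Interval of Growth Factors

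Assumption (A1) and the inequality $\gamma^*\le 2^t$ are not used until Theorem 10. Logarithms have base 2, and $e$ is the all-ones vector. An entry $p/q$ of the data is taken to occupy at least $\max\{1,\ \log(1+|p|)+\log q\}$ bits, so that $L\ge mn\ge N/2$. A *grid point* is a multiple of $2^{-t}$ in $[0,2^{t+1}]$. Put

$$R=2L+(2t+1)d+\lceil\log N\rceil+2=O(\Lambda).$$

Index the coordinates of $\mathbb R^N$ by the $m$ goods followed by the $n$ processes, and define the cones

$$U(\gamma)=\{((B-\gamma A)y,\ y):y\in\mathbb R^n\}\cap\mathbb R^N_+,$$

$$V(\gamma)=\{(x,\ (\gamma A-B)^Tx):x\in\mathbb R^m\}\cap\mathbb R^N_+.$$

They are orthogonal to each other. Let $S(\gamma)$ be the set of coordinates at which some vector of $U(\gamma)$ is positive. Since $A\ge0$, the set $S(\gamma)$ shrinks as $\gamma$ grows. It is nonempty if and only if $\gamma\le\gamma^*$.

A *state* is a tuple $X=(a,b,\sigma,x,y)$, with grid points $a\le b$ and a number $\sigma\ge1$, such that

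$$u:=(\sigma e+(B-bA)y,\ y)>0\quad\text{and}\quad v:=(x,\ \sigma e+(aA-B)^Tx)>0. \tag{2}$$

We call $[a,b]$ its *interval*, $\sigma$ its *supply*, and

$$\mu(X)=\min_k u_kv_k$$

its *height*. A state $X'$ *extends* $X$ if its interval lies in $[a,b]$, and $u'\ge u$ and $v'\ge v$. Because $A\ge0$, merely shrinking the interval of a state gives an extension.

The absolute row and column sums of $B-\gamma A$ are at most $2^{t+1+L}\le2^{R-1}$ at every grid point. Hence

$$X^0=(0,\ 2^{t+1},\ 1,\ 2^{-R}e,\ 2^{-R}e)$$

is a state, and $\mu(X^0)\ge2^{-R-1}$.

The first lemma shows that a sufficiently high state determines $S(\gamma)$ on its whole interval. It combines the size estimate behind Lemma 3 of [18] with termination by projection as in [17].

**Lemma 1.** *Let $X$ be a state with $\sigma\le3$ and $\mu(X)>2^{4R}$, and let $E=\{k:u_k>2^{2R}\}$. Then*

$$S(a)=S(b)=E.$$

*The cone $V(a)$ contains a vector whose support is the complement of $E$. Moreover, the orthogonal projection of $u$ onto the subspace*

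$$\{w=((B-bA)y',\ y')\ :\ y'\in\mathbb R^n,\quad w_k=0\ \text{ for }k\notin E\} \tag{3}$$

*is a vector of $U(b)$ with support $E$.*

**Proof.** Let $\gamma$ be a grid point. A minor of $B-\gamma A$ has order at most $d$. Bounding it by the product of the absolute row sums shows that its modulus is at most

$$2^{(t+1)d}\prod_{i,j}(1+a_{ij})(1+|b_{ij}|)\le2^{(t+1)d+L}.$$

Each term in its expansion uses each entry of $A$ and $B$ at most once. The minor therefore becomes an integer when multiplied by $2^{td}$ and by the product of all denominators in the data. So a nonzero minor has modulus at least $2^{-td-L}$.

The vector $u$ lies in the polyhedron

$$\{(s,y')\ge0:\ s-(B-bA)y'=\sigma e\},$$

whose recession cone is $U(b)$. By Cramer's rule, each coordinate of a vertex is at most $\sigma N2^{2L+(2t+1)d}\le2^R$. The same argument applies to $v$. Thus

$$u=\tilde u+\hat u,\qquad v=\tilde v+\hat v,\qquad 0\le\tilde u,\tilde v\le2^Re,\qquad\hat u\in U(b),\quad\hat v\in V(a).$$

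If $k\in E$, then $\hat u_k>0$, so $k\in S(b)$. If $k\notin E$, then $v_k>2^{2R}$, so $\hat v_k>0$, and orthogonality gives $k\notin S(a)$. Therefore

$$E\subseteq S(b)\subseteq S(a)\subseteq E.$$

By orthogonality again, $\hat v$ vanishes on $S(a)=E$, so it has the stated support.

Finally, $\hat u$ belongs to the subspace (3). The projection of $u$ is thus within Euclidean distance $\|\tilde u\|\le\sqrt N\,2^R<2^{2R}$ of $u$. Hence it is positive on $E$. □

We now introduce the measure of progress. For $\lambda\in\mathbb R^N$ with sorted entries $\lambda_{(1)}\le\dots\le\lambda_{(N)}$, define

$$\Phi(\lambda)=\sum_{k=1}^N\frac{\lambda_{(k)}}k .$$

Let $H(k)=1+1/2+\dots+1/k$ and $H(0)=0$. The useful property of $\Phi$ is that the next inequality holds at every scale $D$, with a constant independent of $N$.

**Lemma 2.** *The function $\Phi$ is nondecreasing in each coordinate. Let $D>0$, and let $\lambda^-\ge\lambda$ and $\lambda^+\ge\lambda$ satisfy*

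$$\max\{\lambda^-_k,\lambda^+_k\}\ge\lambda_{(1)}+D\quad\text{for all }k.$$

*Then*

$$\max\{\Phi(\lambda^-),\Phi(\lambda^+)\}\ge\Phi(\lambda)+D/2.$$

**Proof.** Monotonicity holds because each sorted entry is monotone. Let $\nu(\tau)$ be the number of indices $k$ with $\lambda_k<\tau$, and define $\nu^\pm(\tau)$ likewise. Since $\lambda_{(k)}<\tau$ exactly when $\nu(\tau)\ge k$,

$$\Phi(\lambda^\pm)-\Phi(\lambda)=\int_{-\infty}^{\infty}\big(H(\nu(\tau))-H(\nu^\pm(\tau))\big)\,d\tau .$$

Both integrands are nonnegative.

Let $\lambda_{(1)}<\tau\le\lambda_{(1)}+D$. The sets counted by $\nu^-$ and $\nu^+$ are then disjoint subsets of the nonempty set counted by $\nu$. So the sum of the two integrands is at least

$$\frac{\nu-\nu^-}{\nu}+\frac{\nu-\nu^+}{\nu}\ge1.$$

The two increases of $\Phi$ therefore add up to at least $D$. □

Fix the parameters

$$q=\lceil\log t\rceil,\qquad K_h=2^{h-q}R\quad(0\le h\le q),\qquad T=\lceil8H(N)\rceil+4,\qquad\delta=\frac1{2^qT}. \tag{4}$$

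Call a state with $a<b$ *final* if $b-a=2^{-t}$ or $\mu(X)>2^{4R}$. Its *harmonic potential* is $P(X)=+\infty$ if it is final, and otherwise

$$P(X)=\Phi(\lambda)-K_0\big\lceil\log(2^t(b-a))\big\rceil,\qquad\text{where }\ \lambda_k=\min\{\log(u_kv_k),\ 6R\}. \tag{5}$$

**Lemma 3.** *Among states with $a<b$, passing to an extension does not decrease $P$. A state with $P(X)\ge P(X^0)+TR$ is final.*

**Proof.** An extension of a final state is final, and both terms of (5) are monotone under extension. A state that is not final has $P(X)\le6RH(N)$. On the other hand, $\mu(X^0)\ge2^{-2R}$ and $K_0(2t+1)\le3R$, so

$$P(X^0)\ge-2RH(N)-3R.$$

The claim follows from $T>8H(N)+3$. □

## 3 Technical Results

We first show how to raise the height when the interval is a single point. We use the following result of Carmon et al. [2, Tables 1 and 2, the $\ell_1$-$\ell_1$ coordinate method].

**Proposition 4.** *Let $G$ be a real $2N\times N$-matrix whose rows and columns have Euclidean norm at most $2$, and let $0<\epsilon<1$. In $(N^2+\epsilon^{-2})\log^{O(1)}(N/\epsilon)$ operations, a randomized algorithm finds probability vectors $\xi$ and $\pi$ such that*

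$$\mathbb E\Big[\max_j(G^T\pi)_j-\min_i(G\xi)_i\Big]\le\epsilon .$$

Fix a step length $g$ with $2\le g\le N$. The next lemma is a version of the long step of [10] that does not require the starting point to be centered. One application of it is called an *iteration*.

**Lemma 5.** *Given a state $(\gamma,\gamma,\sigma,x,y)$ of height $\mu$, one can compute a state with the same interval and supply and with height at least $g\mu$. The cost is one inversion of an $N\times N$-matrix and $g^4N^2\log^{O(1)}(2N)$ expected further operations.*

**Proof.** Put $M=B-\gamma A$,

$$z=(x,y),\qquad w=(\sigma e+My,\ \sigma e-M^Tx),\qquad Z=\mathrm{Diag}(z).$$

Then $z_kw_k=u_kv_k\ge\mu$ for all $k$. Define the skew-symmetric matrix

$$W=\frac1\mu\,Z\begin{pmatrix}0&M\\-M^T&0\end{pmatrix}Z .$$

It suffices to find $p$ with

$$p\ge-2e,\qquad Wp\ge-2e,\qquad p+Wp\ge8g\,e. \tag{6}$$

Indeed, replace $z$ by $Z(e+p/4)$. The new slack vector is

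$$w+\mu Z^{-1}Wp/4\ \ge\ \mu Z^{-1}(e+Wp/4).$$

The numbers $1+p_k/4$ and $1+(Wp)_k/4$ are both at least $1/2$, and their sum is at least $2g+2$. Their product is therefore at least $g$.

To solve (6), compute $(I+W)^{-1}$ and form

$$Q=\begin{pmatrix}(I+W)^{-1}\\ I-(I+W)^{-1}\end{pmatrix}.$$

If $f=p+Wp$, then $Qf=(p,Wp)$. Since $p^TWp=0$, the matrix $Q$ preserves Euclidean norms. Put

$$\Omega=16g^2N,\qquad G=Q+\frac1\Omega\,(8g\,Qe+e)\,e^T .$$

The second term has spectral norm at most $(8g+\sqrt2)/(16g^2)\le1$. Thus $G$ has spectral norm at most $2$, and Proposition 4 applies to it. For a probability vector $\xi$,

$$\Omega\,G\xi=Qf+e,\qquad\text{where }\ f=8g\,e+\Omega\xi. \tag{7}$$

Consequently, if $G\xi\ge-e/\Omega$, then $p=(I+W)^{-1}f$ satisfies (6).

We claim that some probability vector satisfies $G\xi\ge0$. By the block form of $W$, the system

$$\beta=e+W(\alpha-e),\qquad\alpha\ge0,\quad\beta\ge0$$

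consists of the constraints of a linear program and its dual. It has the positive solution $\alpha=\beta=e$. So the central path exists [13], and there is a positive solution with $\alpha_k\beta_k=(4g+1)^2$ for all $k$.

Let $f=\alpha+\beta-2e$. Then $Qf+e=(\alpha,\beta)>0$, and $f\ge8g\,e$ by the arithmetic-geometric mean inequality. Expanding $(\alpha-e)^T(\beta-e)=0$ gives

$$e^Tf=N\big((4g+1)^2-1\big)=8gN+\Omega .$$

Hence $f$ has the form in (7), which proves the claim.

By the claim, $\max_j(G^T\pi)_j\ge0$ for every probability vector $\pi$. Apply Proposition 4 with $\epsilon=1/(2\Omega)$. The quantity inside the expectation is nonnegative, so Markov's inequality gives $G\xi\ge-e/\Omega$ with probability at least $1/2$. We check this inequality in $O(N^2)$ operations and repeat the call, with the same $G$, until it holds. □

We now prove the potential-increase theorem. It says that wherever an interval is cut, one of the two pieces can be given a much larger potential.

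**Theorem 6.** *Let $X$ be a state that is not final, let $\gamma$ be a grid point with $a<\gamma<b$, and let $0<K\le R$. In at most*

$$\left\lceil\frac{4K+2\log(1/\delta)}{\log g}\right\rceil$$

*iterations, one can compute extensions $X^-$ and $X^+$ of $X$, with intervals $[a,\gamma]$ and $[\gamma,b]$ and with supply $(1+\delta)\sigma$, such that*

$$\max\{P(X^-),P(X^+)\}\ge P(X)+K.$$

**Proof.** Let $\mu=\mu(X)$. Shrink the interval of $X$ to the point $\gamma$ and apply Lemma 5 the stated number of times. This gives a state $(\gamma,\gamma,\sigma,x',y')$, with vectors $u'$ and $v'$, of height at least $2^{4K}\mu/\delta^2$. Define

$$X^-=(a,\ \gamma,\ (1+\delta)\sigma,\ x,\ y+\delta y'),$$

$$X^+=(\gamma,\ b,\ (1+\delta)\sigma,\ x+\delta x',\ y).$$

From (2) and $A\ge0$,

$$u^-\ge u+\delta u',\quad v^-\ge v,\qquad\text{and}\qquad u^+\ge u,\quad v^+\ge v+\delta v'.$$

So both are states that extend $X$. For every $k$,

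$$(u_k^-v_k^-)(u_k^+v_k^+)\ \ge\ \delta^2(u'_kv'_k)(u_kv_k)\ \ge\ 2^{4K}\mu^2 .$$

At least one factor on the left is therefore at least $2^{2K}\mu$.

Since $X$ is not final, $\lambda_{(1)}=\log\mu$ and $\log\mu+2K\le6R$. The truncated vectors in (5) thus satisfy the hypothesis of Lemma 2 with $D=2K$. Hence $\Phi$ increases by at least $K$ for one of the two states. For that state, either $P=+\infty$ or the second term of (5) has not decreased. □

## 4 Conceptual Algorithm Using an Oracle

An *oracle* receives a grid point $\gamma$ and answers "up" or "down". The answer instructs the search to continue to the right or to the left of $\gamma$, respectively. In this section the answers may be arbitrary.

Theorem 6 supplies inexpensive oracles. Let $X$ be a state with $a<b$ that is not final. Its *predictor of strength $K$* answers a query $\gamma\in(a,b)$ by computing $X^-$ and $X^+$ from $X$, and then acting as follows.

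- If $P(X^-)\ge P(X)+K$, it answers "up" and stores $X^-$ at $\gamma$.
- Otherwise, it answers "down" and stores $X^+$ at $\gamma$.

In both cases the stored state has potential at least $P(X)+K$, and it covers the side that the predictor *rejects*. It is the state we use if the prediction proves wrong.

The following recursive procedure takes a level $h\in\{0,\dots,q\}$, a state $X$ with $a<b$, and an oracle $\mathcal O$.

**Search Procedure** $\mathrm{Search}(h,X,\mathcal O)$.

*Step 0.* If $X$ is final, return $X$. If $h=0$, query $\mathcal O$ at a grid point nearest to $(a+b)/2$, shrink the interval to the indicated side, and return the resulting state.

*Step 1.* Let $\mathcal O'$ be the predictor of strength $K_h$ for $X$. Compute

$$X'=\mathrm{Search}\big(h-1,\ \mathrm{Search}(h-1,X,\mathcal O'),\ \mathcal O'\big),$$

and let $[a',b']$ be the interval of $X'$.

*Step 2.* If $a'>a$, query $\mathcal O$ at $a'$. If the answer is "down", return the state stored by $\mathcal O'$ at $a'$.

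*Step 3.* If $b'<b$, query $\mathcal O$ at $b'$. If the answer is "up", return the state stored by $\mathcal O'$ at $b'$.

*Step 4.* Return $X'$. □

**Lemma 7.** *The call $\mathrm{Search}(h,X,\mathcal O)$ makes at most two queries to $\mathcal O$, all in $(a,b)$. It returns an extension $Y$ of $X$ whose interval has positive length, and:*

*(i) the left endpoint of $Y$ is $a$ or a point where $\mathcal O$ answered "up", and its right endpoint is $b$ or a point where $\mathcal O$ answered "down";*

*(ii) the supply of $Y$ is at most $(1+\delta)^{2^h}\sigma$;*

*(iii) $P(Y)\ge P(X)+K_h$.*

**Proof.** All claims are immediate when $X$ is final, so suppose that it is not. We use induction on $h$.

For $h=0$, the integer $\ell=2^t(b-a)\ge2$ is replaced by a positive integer that is at most $\lceil\ell/2\rceil$. Hence $\lceil\log\ell\rceil$ drops by at least one, which gives (iii). The other claims are clear.

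Let $h\ge1$. The two inner calls query only $\mathcal O'$, so $\mathcal O$ is queried only in Steps 2 and 3. By induction, $X'$ extends $X$, has $a'<b'$, has supply at most $(1+\delta)^{2^h}\sigma$, and satisfies

$$P(X')\ge P(X)+2K_{h-1}=P(X)+K_h.$$

If Step 4 is reached, the answers in Steps 2 and 3 give (i), and we are done.

Suppose that the procedure returns in Step 2. Since $a'>a$, property (i) of the inner calls shows that $\mathcal O'$ answered "up" at $a'$. The state stored there is an extension of $X$ with interval $[a,a']$, supply $(1+\delta)\sigma$, and potential at least $P(X)+K_h$. As $\mathcal O$ answered "down" at $a'$, property (i) holds as well.

A return in Step 3 is symmetric. In that case $\mathcal O'$ answered "down" at $b'$, and the stored state has interval $[b',b]$. □

**Lemma 8.** *Excluding the work done by $\mathcal O$, a call $\mathrm{Search}(q,X,\mathcal O)$ uses*

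$$O\Big(t+\frac{R\log t+t\log(1/\delta)}{\log g}\Big)$$

*iterations and $O(tN^2)$ other operations.*

**Proof.** The recursion has at most $2^{q-h}$ calls at level $h$. For $h\ge1$, each call creates at most one predictor, which receives at most four queries by Lemma 7. By Theorem 6, the number of iterations is at most

$$\sum_{h=1}^q4\cdot2^{q-h}\Big(1+\frac{4K_h+2\log(1/\delta)}{\log g}\Big)\ \le\ 4\cdot2^q+\frac{16qR+8\cdot2^q\log(1/\delta)}{\log g}.$$

Here we used $2^{q-h}K_h=R$. Now note that $2^q<2t$. There are $O(t)$ calls and queries in all, and each needs $O(N^2)$ further operations to form states and evaluate their potentials. □

## 5 Algorithm Using Exact Support Tests

It remains to provide the outermost oracle. Given a grid point $\gamma$, shrink the interval of $X^0$ to $\gamma$ and perform $\lceil6R/\log g\rceil$ iterations. The height then exceeds $2^{4R}$, and Lemma 1 yields $S(\gamma)$. We call this computation a *support test*. Since $R\ge\log N\ge\log g$, it takes $O(R/\log g)$ iterations.

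We state the algorithm for an arbitrary integer threshold $\kappa$ with

$$|S(0)|\ \ge\ \kappa\ >\ |S(2^{t+1})|. \tag{8}$$

**Algorithm 1.**

*Step 0.* Let $\mathcal O$ be the oracle that runs a support test at $\gamma$ and answers "up" exactly when $|S(\gamma)|\ge\kappa$.

*Step 1.* For $i=1,\dots,T$, let $X^i=\mathrm{Search}(q,X^{i-1},\mathcal O)$.

*Step 2.* Output the interval $[a,b]$ of $X^T$. □

**Theorem 9.** *Under (8), Algorithm 1 outputs grid points with*

$$b-a=2^{-t}\quad\text{and}\quad|S(a)|\ge\kappa>|S(b)|.$$

*It uses $O(\Lambda\log t\cdot\log N/\log g)$ iterations and $O(N^2\Lambda\log t)$ other operations.*

**Proof.** By (8) and Lemma 7(i), we have $|S(a)|\ge\kappa>|S(b)|$. By Lemma 7(ii) and (4), the supply of $X^T$ is at most $(1+\delta)^{1/\delta}<3$. Since $S(a)\ne S(b)$, Lemma 1 implies that $\mu(X^T)\le2^{4R}$.

On the other hand, Lemma 7(iii) gives $P(X^T)\ge P(X^0)+TR$. So $X^T$ is final by Lemma 3, and the only remaining possibility is $b-a=2^{-t}$.

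For the complexity, first observe that

$$t\log N=O(\Lambda\log t). \tag{9}$$

Indeed, if $N\le t^2$, then $t\log N\le2t\log t$. Otherwise $t\log N\le\sqrt N\log N=O(L)$.

We have $T=O(\log N)$ and $\log(1/\delta)=O(\log t+\log N)$. Hence (9) gives $t\log(1/\delta)=O(\Lambda\log t)$. By Lemma 8 and (9), the $T$ searches use

$$O\Big(t\log N+\Lambda\log t\cdot\frac{\log N}{\log g}\Big)=O\Big(\Lambda\log t\cdot\frac{\log N}{\log g}\Big)$$

iterations and $O(N^2\Lambda\log t)$ other operations. They request at most $2T$ support tests, which add $O(\Lambda\log N/\log g)$ iterations. □

Our main result follows.

**Theorem 10.** *Assume (A1) and (A2). A randomized algorithm, whose output is always correct, computes $\bar\gamma=2^{-t}\lfloor2^t\gamma^*\rfloor$, so that*

$$\gamma^*-2^{-t}<\bar\gamma\le\gamma^*,$$

*within either of the following bounds:*

*(a) $O((L+\min(m,n)t)\log t)$ iterations, with one inversion of a matrix of order $m+n$ and $O((m+n)^{2.2})$ expected further operations per iteration;*

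*(b) $(m+n)^{\omega+o(1)}(L+\min(m,n)t)\log t$ expected operations in total.*

*With one additional orthogonal projection, costing $(m+n)^{\omega+o(1)}$ operations, it also finds $\bar y\ne0$ with $\bar y\ge0$ and $(B-\bar\gamma A)\bar y\ge0$.*

**Proof.** The set $S(0)$ is nonempty because $B\ge0$, and $S(2^{t+1})$ is empty by (A2). So (8) holds with $\kappa=1$. Theorem 9 gives a grid point $a$ with $a\le\gamma^*<a+2^{-t}$, that is, $a=\bar\gamma$. A support test at $\bar\gamma$, followed by the projection in Lemma 1, gives $\bar y$.

For (a), take $g=\max\{2,N^{1/25}\}$. Then $\log N/\log g\le25$, and the further work in Lemma 5 is $N^{2.16}\log^{O(1)}(2N)=O(N^{2.2})$.

For (b), take $g=2$. There are $O(\Lambda\log t\log N)$ iterations, and the further work in each is $N^{2+o(1)}$. Inversion and orthogonal projection take $N^{\omega+o(1)}$ operations [8], and $\omega\ge2$. □

## 6 Further Remarks

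The threshold in Algorithm 1 lets us split a reducible economy into two halves. This gives all the factors (1) within the operation bound for the largest one.

**Theorem 11.** *Assume (A1) and (A2). Numbers $\bar\gamma_1,\dots,\bar\gamma_n$ with*

$$\gamma_j-2^{-t}\le\bar\gamma_j\le\gamma_j$$

*can be computed in $(m+n)^{\omega+o(1)}(L+\min(m,n)t)\log t$ expected operations in total.*

**Proof.** Call process $j$ *active* at $\gamma$ if $j\in S(\gamma)$. Every process is active at $0$. We compute, for arbitrary nonnegative $A$ and $B$, the last grid point $\bar\gamma_j$ at which $j$ is active. Under (A2) this number has the required accuracy. A model without goods or without processes is trivial, so let $m,n\ge1$.

Run support tests at $0$ and $2^{t+1}$. If $|S(0)|\le N/2$, put $b=0$ and omit the lower model below. If $|S(2^{t+1})|>N/2$, put $a=2^{t+1}$ and omit the upper model. Otherwise, Theorem 9 with $\kappa=\lfloor N/2\rfloor+1$ and $g=2$ gives adjacent grid points $a<b$ with

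$$|S(a)|>N/2\ge|S(b)|.$$

Support tests determine the active processes at $a$ and $b$. We reduce the remaining grid points to two smaller models.

*The upper model* consists of the goods in $S(b)$ and the set $J$ of those processes in $S(b)$ that consume no good outside $S(b)$. By Lemma 1, applied to the support test at $b$, some $(x,r)\in V(b)$ has the complement of $S(b)$ as its support. Thus $j\in J$ exactly when $r_j=(A^Tx)_j=0$. If $y\ge0$ is feasible at $\gamma>b$, then

$$0\le x^T(B-\gamma A)y=-r^Ty-(\gamma-b)\,x^TAy, \tag{10}$$

so $y$ is supported on $J$. For $j\in J$ we also have $(B^Tx)_j=0$, so $j$ neither consumes nor produces a good outside $S(b)$. Hence, for $\gamma>b$, the full model and the upper model have the same active processes.

*The lower model* consists of the processes outside $S(a)$ and the set $F$ of those goods outside $S(a)$ that no process in $S(a)$ consumes. Choose $(s,y^0)\in U(a)$ with support $S(a)$. For $\gamma<a$, the vector

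$$(B-\gamma A)y^0=s+(a-\gamma)Ay^0$$

is positive outside $F$. On $F$ we have $s=Ay^0=0$, and therefore $By^0=0$. So the processes in $S(a)$ neither consume nor produce a good in $F$. It follows that a feasible vector of the full model restricts to a feasible vector of the lower model. Conversely, a feasible vector of the lower model becomes feasible for the full model after adding a large multiple of $y^0$. Hence, for $\gamma<a$, the active processes are those in $S(a)$ together with the active processes of the lower model.

Each of the two models has at most $N/2$ goods and processes combined, and its value of $\Lambda$ is no larger than the original one. We solve both recursively. For any fixed $\epsilon>0$, the expected work at depth $i$ is

$$O\big(2^i(N/2^i)^{\omega+\epsilon}\Lambda\log t\big).$$

Since $\omega\ge2$, these terms form a convergent geometric series. □

The numbers $\gamma_j$ include every equilibrium expansion factor in the sense of Kemeny et al. [11]. Such a factor $\gamma$ comes with $x\ge0$ and $y\ge0$ satisfying $(B-\gamma A)y\ge0$, $(\gamma A-B)^Tx\ge0$ and $x^TBy>0$. Then some process $j$ has $y_j>0$ and $(A^Tx)_j>0$. The calculation in (10) shows that $j$ is inactive at every larger factor, so $\gamma_j=\gamma$.

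The dual value

$$\eta^*=\min\{\eta\mid\exists\,x\ne0:\quad x\ge0,\quad(\eta A-B)^Tx\ge0\}$$

is available at the cost stated in Theorem 10. Suppose, in addition to (A1) and (A2), that $B$ has no zero row. Then $|S(0)|=N$. By orthogonality and Lemma 1, a grid point $\eta$ satisfies $\eta\ge\eta^*$ exactly when $|S(\eta)|<N$. Algorithm 1 with $\kappa=N$ therefore returns $a<\eta^*\le a+2^{-t}$.

In the proof of Theorem 10, the sign of $B$ served only to ensure that $\gamma^*\ge0$. The theorem thus holds for any rational $B$, provided $A\ge0$ and $0\le\gamma^*\le2^t$. In particular, zero rows of $A$ may be used to impose arbitrary homogeneous linear side constraints on the intensities.

Finally, randomization enters only through Lemma 5, which concerns one fixed value of $\gamma$. Any faster or deterministic method for that step carries over to the whole algorithm. We do not know whether the remaining factor $\log t$ can be removed.

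## References

[1] C. Avin, M. Borokhovich, Y. Haddad, E. Kantor, Z. Lotker, M. Parter and D. Peleg, "Generalized Perron–Frobenius theorem for nonsquare matrices," arXiv:1308.5915 (2013).

[2] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Coordinate methods for matrix games," in: *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science* (2020); arXiv:2009.08447.

[3] M. B. Cohen, Y. T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* **68** (2021), Article 3.

[4] R. Cole, "Slowing down sorting networks to obtain faster sorting algorithms," *Journal of the ACM* **34** (1987) 200-208.

[5] S. Friedland, "The Collatz-Wielandt quotient for pairs of nonnegative operators," arXiv:1710.07402 (2017).

[6] D. Gale, *The Theory of Linear Economic Models* (McGraw-Hill, New York, 1960).

[7] M. J. Hamburger, G. L. Thompson and R. L. Weil, "Computation of expansion rates for the generalized von Neumann model of an expanding economy," *Econometrica* **35** (1967) 542-547.

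[8] O. H. Ibarra, S. Moran and R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," *Journal of Algorithms* **3** (1982) 45-56.

[9] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong, "An improved cutting plane method for convex optimization, convex-concave games, and its applications," in: *Proceedings of the 52nd ACM Symposium on Theory of Computing* (2020).

[10] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[11] J. Kemeny, O. Morgenstern and G. Thompson, "A generalization of the von Neumann model of an expanding economy," *Econometrica* **24** (1956) 115-135.

[12] N. Megiddo, "Applying parallel computation algorithms in the design of serial algorithms," *Journal of the ACM* **30** (1983) 852-865.

[13] N. Megiddo, "Pathways to the optimal set in linear programming," in: N. Megiddo, ed., *Progress in Mathematical Programming, Interior Point and Related Methods* (Springer-Verlag, New York, 1988) 131-158.

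[14] A. Nemirovski, "The long-step method of analytic centers for fractional problems," *Mathematical Programming* **77** (1997) 191-224.

[15] Yu. Nesterov and A. Nemirovskii, "An interior-point method for generalized linear-fractional programming," *Mathematical Programming* **69** (1995) 177-204.

[16] A. Schönhage, "Schnelle Berechnung von Kettenbruchentwicklungen," *Acta Informatica* **1** (1971) 139-144.

[17] Y. Ye, "On the finite convergence of interior-point algorithms for linear programming," *Mathematical Programming* **57** (1992) 325-335.

[18] Y. Ye, "On the von Neumann economic growth problem," *Mathematics of Operations Research* **20** (1995) 617-633.

[19] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).
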